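# How Much Compression Does a Symmetry Afford? Sharp Limits for the Divergence Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetries are expected to make a system cheaper to describe. The Divergence Information Bottleneck (DIB) of Charvin, Catenacci Volpi and Polani formalises this through compressions that preserve the divergence from an exponential family. We determine how far the expectation holds for finite alphabets, full support and unconstrained encoders, taking the latent divergence to be the infimum over the encoded family, as in the DIB's definition. First, the description of fully preserving solutions as a likelihood-ratio clustering, originally stated for every exponential family, holds for all distributions if and only if the family is convex. Second, for every hierarchical model and every finite group $G$ acting freely by relabelling the values of each variable, we compute the exact worst-case entropy saving at full preservation. It is $\log|G|$ for models with one facet. For decomposable models with $m\ge2$ facets, it is the mean entropy of a normalised $1/m$-stable vector, which is less than two bits however large the group is. For non-decomposable models, it is zero. Third, when the facets cover all variables, we prove a lower bound on the rate at every level of preservation. Its leading constant, given by the fractional edge cover number, is optimal.

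## 1. Introduction

A recurring idea in representation learning is that an encoder can forget where its input lies within the orbit of a symmetry group. This is true for invariant prediction tasks (Dubois et al., 2021). It is also true for the Information Bottleneck (IB) (Tishby et al., 2000), where the source can be replaced by a sufficient statistic (see Armstrong, 2026). A freely acting group $G$ then saves at least $\log|G|$ nats. But is the same saving available when the encoder must preserve the interdependence of a system's parts?

Charvin et al. (2024) provide the setting for this question. Their Divergence Information Bottleneck (DIB) compresses a distribution while preserving its divergence from an exponential family. The motivating families are hierarchical models, for which this divergence measures complexity (Ay et al., 2011). Their general theorem states that, at full preservation, the optimal encoder keeps only a likelihood ratio. This would give a saving of at least $\log|G|$ for every hierarchical model.

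However, the proof identifies two quantities that can differ: the divergence from the encoded *family*, and the divergence from the encoded *projection* onto that family. The theorem is correct for the second quantity. We study the first, by which the DIB is defined. It measures whether the compressed data still rule out the whole model.

In Section 2, we show that the theorem holds exactly for convex families. Section 3 contains our main result, the exact saving that a symmetry guarantees for each hierarchical model. We apply it to mutual information, and then give a lower bound for partial preservation. Sections 4 and 5 discuss limitations and conclude. Proofs are in the appendices, and Appendix C.7 details the relation to earlier work.

**Assumptions and notations.** The alphabet $\mathcal A$ is finite, with simplex $\Delta_{\mathcal A}$ and uniform distribution $\mathcal U$. An encoder is any channel $\kappa$ from $\mathcal A$ to $\mathcal T:=\mathbb N$, and $\kappa\cdot r$ is the image of a distribution $r$. Logarithms are natural, and $\langle r,f\rangle:=\sum_a r(a)f(a)$.

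An exponential family is a set $\mathcal E=\{r\propto\nu e^f: f\in\mathcal F\}$, where $\nu>0$ and $\mathcal F\subseteq\mathbb R^{\mathcal A}$ is a linear space containing the constants. We use the following standard facts (Ay et al., 2017). Each $p\in\Delta_{\mathcal A}$ has a unique *projection* $\tilde p\in\operatorname{cl}\mathcal E$ with $\langle\tilde p,f\rangle=\langle p,f\rangle$ for all $f\in\mathcal F$. It minimises $D(p\|\cdot)$ on $\operatorname{cl}\mathcal E$, depends continuously on $p$, and lies in $\mathcal E$ when $p$ has full support.

## 2. Divergence Information Bottleneck and Convexity

Let $p=p(A)$ have full support, and set $\Lambda:=D(p\|\tilde p)$. The latent divergence of an encoder is

$$D(\kappa\cdot p\,\|\,\kappa\cdot\mathcal E):=\inf_{r\in\operatorname{cl}\mathcal E}D(\kappa\cdot p\,\|\,\kappa\cdot r).\tag{1}$$

For $0\le\lambda\le\Lambda$, let

$$R(\lambda):=\inf\{I_\kappa(A;T):\ D(\kappa\cdot p\,\|\,\kappa\cdot\mathcal E)\ge\lambda\},$$

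and let $\mathrm{DIB}(\lambda)$ be the set of minimisers. An encoder that satisfies the constraint for $\lambda=\Lambda$ is *fully preserving*. We call the level sets of $p/\tilde p$ *classes*, and write $\pi$ for the map sending each point to its class. A channel is *congruent* if its input is a function of its output.

Charvin et al. (2024, Section 3.1) state that, for every $\mathcal E$,

$$\mathrm{DIB}(\Lambda)=\{\gamma\circ\pi:\ \gamma\text{ congruent}\}.\tag{2}$$

This relies on their Appendix C.1, according to which $\tilde p$ always attains the infimum in (1). The argument there applies the log-sum inequality to an expression whose weights differ from its numerators, and its conclusion can fail.

For instance, let $X,Y$ be uniform bits that agree with probability $3/4$, and let $\mathcal E$ be the family of product distributions. Then $\Lambda=I(X;Y)>0$ and $\pi(x,y)=x\oplus y$. But two independent biased bits can also agree with probability $3/4$. So the latent divergence of $\pi$ is zero.

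**Theorem 1.** *For an exponential family $\mathcal E$, the following are equivalent:*

*(i) $\mathcal E$ is convex.*

*(ii) For every full-support $p$, the clustering $\pi$ is fully preserving.*

*(iii) For every full-support $p$, equation (2) holds.*

*Proof.* See Appendices A and B. ∎

The families that Charvin et al. use for channel equivariances and distribution invariances are convex. Their characterisations at $\lambda=\Lambda$ therefore remain valid under (1). For most hierarchical models, however, the problem has to be solved afresh.

## 3. Hierarchical Models and Group Symmetries

### 3.1 General framework

Let $V=\{1,\dots,n\}$ and $\mathcal A=\prod_{i\in V}\mathcal A_i$. Let $\mathcal H$ be a collection of $m\ge1$ non-empty proper subsets of $V$, called *facets*, none of which contains another. The *hierarchical model* of $\mathcal H$ is the exponential family with $\nu=1$ and $\mathcal F=\{\sum_{e\in\mathcal H}f_e(a_e)\}$, where $a_e:=(a_i)_{i\in e}$.

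The model is *decomposable* if its facets can be ordered so that, for each $j\ge2$, the set $e_j^-:=e_j\cap(e_1\cup\dots\cup e_{j-1})$ lies in a single earlier facet. Independence models and Markov chains are decomposable. The model of pairwise interactions among three variables is not.

Let a finite group $G$ act on each $\mathcal A_i$, and hence coordinatewise on $\mathcal A$. We call a distribution *$G$-symmetric* if this action on $\mathcal A$ is free and leaves the distribution invariant.

**Definition 2.** The *saving* of a full-support $p$ is $S(p):=H(A)-R(\Lambda)$. The *guaranteed saving* $s(\mathcal H,G)$ is the infimum of $S(p)$ over all alphabets, actions and full-support $G$-symmetric distributions.

Equivalently, $S(p)$ is the supremum of $H(A|T)$ over fully preserving encoders. The model is invariant under $G$, so the projection of a $G$-symmetric distribution is invariant, and each class is a union of orbits. Equation (2) would thus give $s(\mathcal H,G)\ge\log|G|$. The actual value involves

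$$h_m(K):=\int_0^\infty\left[mK\log\Big(1+\frac{(1+u)^{1/m}-1}{K}\Big)-\log(1+u)\right]\frac{du}{u^2}.$$

**Theorem 3.** *Let $\mathcal H$ have $m$ facets, and let $|G|=K\ge2$. The following holds:*

*(i) If $\mathcal H$ is decomposable, then $s(\mathcal H,G)=h_m(K)$.*

*(ii) If $\mathcal H$ is not decomposable, then $s(\mathcal H,G)=0$.*

*(iii) We have $h_1(K)=\log K$. For $m\ge2$, the value $h_m(K)$ lies strictly between $0$ and $\log K$, and increases strictly with $K$ towards*

$$\sum_{j\ge1}\frac1{j(mj-1)}\ \le\ 2\log2 .$$

*Proof.* See Appendices C.1–C.4. ∎

Point (i) comes with an explicit encoder that achieves the guarantee, up to discretisation of its output. It reveals the orbit of $A$ and leaves a random posterior on that orbit, proportional to $K$ independent positive $1/m$-stable variables. The matching converse uses distributions in which every facet can read a common secret.

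Point (ii) says that without decomposability, even a very large group may afford arbitrarily little compression.

Point (iii) shows that the saving drops from $\log|G|$ to less than two bits as soon as there is a second facet. An encoder that is constant on orbits has $H(A|T)\ge\log K$. So for every model with $m\ge2$, there are symmetric distributions for which no fully preserving encoder is constant on orbits.

### 3.2 Application to mutual information

Consider the independence model on $m\ge2$ variables, whose facets are the singletons. Here $\Lambda$ is the multi-information, which is the mutual information when $m=2$. Let $K\ge2$, let $p_0$ be uniform on the diagonal of $\mathbb Z_K^m$, and set $p_\varepsilon:=(1-\varepsilon)p_0+\varepsilon\,\mathcal U$ for $0<\varepsilon<1$. For $m=2$, this is the $K$-ary symmetric channel with uniform input.

**Theorem 4.** *Fix $m,K\ge2$. For the distributions $p_\varepsilon$, the following holds:*

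*(i) As $\varepsilon\to0$, we have $H(\pi(A))\to0$, whereas $R(\Lambda)\to\log K-h_m(K)$.*

*(ii) For every $N$ and all sufficiently small $\varepsilon$, no encoder with at most $N$ output symbols belongs to $\mathrm{DIB}(\Lambda)$.*

*Proof.* See Appendix C.5. ∎

Point (i) shows that the worst case of Theorem 3 is approached by a familiar example. The symmetric channel has $K!$ equivariances and only two classes. Yet, in the low-noise limit, preserving its mutual information requires all but at most two bits of the joint entropy.

Point (ii) means that the DIB has no cardinality bound in terms of the input alphabet, even for two binary variables. For the classic IB with source alphabet $\mathcal X$, by contrast, $|\mathcal X|+1$ symbols suffice (see Benger et al., 2023).

### 3.3 Partial divergence preservation

One might hope to recover a large saving by giving up a little divergence. The next result rules this out. Assume that every variable belongs to a facet, and let

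$$\rho:=\min\Big\{\sum_{e\in\mathcal H}x_e:\ x_e\ge0,\ \ \sum_{e\ni i}x_e\ge1\text{ for all }i\in V\Big\}$$

be the *fractional edge cover number*. Since the facets are proper subsets, $\rho>1$. For example, $\rho=n$ for the independence model, and $\rho=n/2$ for pairwise interactions among $n\ge3$ variables.

**Theorem 5.** *If the facets cover $V$, the following holds:*

*(i) For every full-support $p$ and every encoder $\kappa$, with $I:=I_\kappa(A;T)$,*

$$D(\kappa\cdot p\,\|\,\kappa\cdot\mathcal E)\le(\rho-1)I+\rho\log(1+I)+4\rho .$$

*Hence $R(\lambda)\ge\lambda/(\rho-1)-c\log(2+\lambda)$, where $c$ depends only on $\rho$.*

*(ii) For every $\delta>0$, there are alphabets and a full-support $p$ with $\Lambda\ge1/\delta$, $H(\pi(A))\le\delta$ and $H(A)\le\Lambda/(\rho-1)+\delta$. For this $p$ and all $0\le\lambda\le\Lambda$, an erasure channel gives $R(\lambda)\le\lambda/(\rho-1)+\delta$.*

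*Proof.* See Appendix C.6. ∎

Point (i) puts a price on each nat of preserved complexity, whatever symmetries $p$ has. Point (ii) shows that this price is exact to leading order. For these distributions, (2) predicts a rate of at most $\delta$. In fact, randomly erasing the input is optimal up to a logarithmic term along the whole trade-off curve.

## 4. Limitations

Our results concern definition (1). If the reference is instead frozen at $\kappa\cdot\tilde p$, as in the Intertwining IB (Charvin et al., 2023) and in the algorithm of Charvin et al. (2024), then (2) holds for every family and our lower bounds do not apply.

Theorem 3 is a worst-case statement at $\lambda=\Lambda$, and particular distributions can save more. Our proof of its point (ii) uses growing alphabets. In Theorem 5, we do not determine the best lower-order term. We also do not treat constraints on the encoder's shape.

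## 5. Conclusion

The compression that a symmetry guarantees in the DIB depends on three things only: the order of the group, the number of facets, and whether the model is decomposable. The full saving $\log|G|$ is specific to models with one facet. For the others, members of the model can imitate a compressed system by breaking its symmetry. The encoder must then retain information about positions within orbits in order to exclude them.

## Appendix A. General notations, definitions and results

We describe an encoder by its random posterior $P:=\Pr(A=\cdot\mid T)$, which has mean $p$ and satisfies $H(A|T)=\mathbb E H(P)$. For full-support $p$, Bayes' rule gives $(\kappa\cdot r)(T)/(\kappa\cdot p)(T)=\langle P,r/p\rangle$. Thus

$$D(\kappa\cdot p\,\|\,\kappa\cdot r)=-\mathbb E\log\langle P,r/p\rangle.\tag{3}$$

If $r_k\to r$, then for each $\eta>0$ we eventually have $r_k\ge(1-\eta)r$. By (3), the infimum in (1) can therefore be taken over $\mathcal E$.

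For any $p\in\Delta_{\mathcal A}$, possibly without full support, we call a random element $P$ of $\Delta_{\mathcal A}$ *admissible for $p$* if $\mathbb EP=p$ and

$$\mathbb E\log\langle P,e^f\rangle\le\log\langle\tilde p,e^f\rangle\qquad\text{for all }f\in\mathcal F.\tag{4}$$

For full-support $p$, condition (4) says that $\mathbb E\log\langle P,r/\tilde p\rangle\le0$ for all $r\in\mathcal E$.

**Lemma 6.** *Let $p$ have full support.*

*(i) An encoder is fully preserving if and only if its posterior is admissible and almost surely supported in a single class.*

*(ii) Every random $P$ with these two properties, discrete or not, satisfies $\mathbb EH(P)\le S(p)$.*

*Proof.* (i). By Jensen's inequality, $-\log\langle P,\tilde p/p\rangle\le\langle P,\log(p/\tilde p)\rangle$, with equality exactly when $P$ is supported in one class. The right-hand side has mean $\Lambda$. So (3) with $r=\tilde p$ shows that the support condition is necessary. When it holds, $\tilde p/p$ is constant on the support of $P$, and (3) becomes

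$$D(\kappa\cdot p\,\|\,\kappa\cdot r)=\Lambda-\mathbb E\log\langle P,r/\tilde p\rangle .$$

This is at least $\Lambda$ for all $r\in\mathcal E$ if and only if (4) holds.

(ii). Given $P$, let $P_N$ be the empirical distribution of $N$ independent samples from $P$. Then $\mathbb E[P_N|P]=P$ and $\operatorname{supp}P_N\subseteq\operatorname{supp}P$. By concavity of the logarithm, $P_N$ is admissible. It takes finitely many values $t\in\Delta_{\mathcal A}$, and has the law of the posterior of the encoder $\kappa(t|a):=\Pr(P_N=t)\,t(a)/p(a)$. By (i), $S(p)\ge\mathbb EH(P_N)$. The right-hand side tends to $\mathbb EH(P)$ by bounded convergence. ∎

**Lemma 7.** *Let $p_k\to p$, and let $P_k$ be admissible for $p_k$. Along a subsequence, $P_k$ converges in law to some $P$ admissible for $p$, and $\mathbb EH(P_k)\to\mathbb EH(P)$.*

*Proof.* The simplex is compact, so a subsequence converges in law. The coordinates, the entropy and the maps $\log\langle\cdot,e^f\rangle$ are continuous on it, and $\tilde p_k\to\tilde p$. ∎

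## Appendix B. Proof of Theorem 1

**(i) ⇒ (ii).** For $r\in\mathcal E$, the map $\theta\mapsto D(p\|(1-\theta)\tilde p+\theta r)$ on $[0,1]$ is minimal at $0$. Its derivative there is $1-\langle p,r/\tilde p\rangle$, so $\langle p,r/\tilde p\rangle\le1$. By Jensen's inequality, every $P$ with mean $p$ is admissible. Apply Lemma 6.

**(ii) ⇔ (iii).** Clearly (iii) implies (ii). Assume (ii). By Lemma 6, the output of any fully preserving encoder determines $\pi(A)$, so

$$I(A;T)=H(\pi(A))+I(A;T|\pi(A)).$$

As $\pi$ is fully preserving, the minimum is $H(\pi(A))$. A minimiser therefore factors as $\gamma\circ\pi$, and $\gamma$ is congruent because $T$ determines $\pi(A)$. Conversely, every such encoder has the same posterior as $\pi$, and is thus a minimiser.

**(ii) ⇒ (i).** Suppose that $\mathcal E$ is not convex. Let $\phi(a)\in\mathcal F^*$ be evaluation at $a$. These vectors span $\mathcal F^*$. If the distinct ones were linearly independent, $\mathcal F$ would consist of all functions constant on the fibres of $\phi$, and $\mathcal E$ would be convex.

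So there is a minimal linear dependence $\sum_{a\in C}v(a)\phi(a)=0$ among distinct vectors. As $1\in\mathcal F$, its coefficients sum to zero, and distinctness gives $|C|\ge3$. Choose distinct $b,c\in C$ with $v(b)v(c)>0$. Extend $(\phi(a))_{a\in C\setminus\{c\}}$ to a basis $(\phi(a))_{a\in B\cup\{b\}}$ of $\mathcal F^*$, where $b\notin B$. Let $\ell\in\mathcal F$ vanish on $B$ and satisfy $\ell(b)=1$. Then $\ell(c)=-v(b)/v(c)<0$.

As $\ell$ takes both signs, some $\tilde p\propto\nu e^{\theta_0\ell}$ satisfies $\langle\tilde p,\ell\rangle=0$. The vector $\sum_{a\notin B}\tilde p(a)\phi(a)$ annihilates $\ell$, so it equals $\sum_{a\in B}w(a)\phi(a)$ for some real $w$. For small $\varepsilon>0$, set

$$p:=(1+\varepsilon)\tilde p\ \text{ outside }B,\qquad p:=\tilde p-\varepsilon w\ \text{ on }B.$$

This is a full-support distribution with projection $\tilde p$. The complement of $B$ lies in one class. If this class has $\tilde p$-mass $\tau$, it has $p$-mass $(1+\varepsilon)\tau$. On all other classes, $\ell$ vanishes.

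Put $z:=\langle\tilde p,e^{\theta\ell}\rangle-1$, which is positive for $\theta\neq0$ and tends to $0$ with $\theta$. For the encoder $\pi$ and $f=\theta\ell$, condition (4) reads

$$(1+\varepsilon)\,\tau\log(1+z/\tau)\le\log(1+z).$$

This fails for small $z>0$, so $\pi$ is not fully preserving. ∎

## Appendix C. Appendix for Section 3

We use two standard facts (Beeri et al., 1983; Lauritzen, 1996).

- **(F1)** If $\mathcal H$ is decomposable, every $r\in\mathcal E$ satisfies $r(a)=c_0\prod_{j=1}^m r(a_{e_j}|a_{e_j^-})$. Here $e_1^-=\emptyset$, and $1/c_0$ is the number of configurations of the variables lying in no facet.
- **(F2)** On $\bigcup_{e\in\mathcal H}e$, join two variables when they share a facet. Then $\mathcal H$ is decomposable if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in a facet.

Note also that any distribution proportional to a product of non-negative functions of the $a_e$ belongs to $\operatorname{cl}\mathcal E$. To see this, add $\eta$ to each factor and let $\eta\to0$.

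### C.1 Stable posteriors (point (iii) of Theorem 3)

For $x\in[0,1]$, we have

$$-x\log x=\int_0^\infty\big[\log(1+ux)-x\log(1+u)\big]\frac{du}{u^2}.\tag{5}$$

The integrand is non-negative by concavity. For $0<x<1$, integration by parts turns the integral into $x(1-x)\int_0^\infty\frac{du}{(1+ux)(1+u)}=-x\log x$. Both sides vanish at $x=0$ and $x=1$.

Let $(\xi_g)_{g\in G}$ be independent positive variables with $\mathbb Ee^{-z\xi_g}=\exp(-z^{1/m})$. For $m=1$ they equal $1$. For $m\ge2$ they are stable variables, which have a density and an integrable logarithm. Define $W(g):=\xi_g/\sum_{g'}\xi_{g'}$.

**Lemma 8.** *The following holds:*

*(i) For every $F:G\to(0,\infty)$, we have $\mathbb E\log\langle W,F\rangle=m\log\big(\frac1K\sum_gF(g)^{1/m}\big)$.*

*(ii) $\mathbb EH(W)=h_m(K)$.*

*(iii) Let $Q$ be a random element of $\Delta_G$ such that, for all $g\in G$ and $u>0$,*

$$\mathbb E\log(1+uQ(g))\le m\log\Big(1+\frac{(1+u)^{1/m}-1}{K}\Big).\tag{6}$$

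*Then $\mathbb EH(Q)\le h_m(K)$. If equality holds, each $Q(g)$ has the law of $W(g)$.*

*Proof.* (i). Comparing Laplace transforms shows that $\sum_g\xi_gF(g)$ has the law of $(\sum_gF(g)^{1/m})^m\xi$, where $\xi$ is a copy of $\xi_g$. Take expected logarithms, and subtract the same identity for $F=1$.

(ii). Taking $F=1+u\mathbf 1_{\{g\}}$ in (i) shows that $W$ satisfies (6) with equality. Apply (5) to each $W(g)$, sum over $g$, and use Tonelli's theorem.

(iii). The same computation gives the inequality. If equality holds, then by continuity (6) is an equality for all $u$ and $g$. Expanding at $u=0$ shows that $Q(g)$ and $W(g)$ have the same moments. As they are bounded, they have the same law. ∎

For $m=1$, the vector $W$ is uniform, so $h_1(K)=\log K$. For $m\ge2$, it is almost surely neither uniform nor a point mass, so $0<h_m(K)<\log K$.

For $x>0$, the quantity $K\log(1+x/K)$ increases strictly to $x$. Let $m\ge2$. Monotone convergence, integration by parts and the substitution $z=1/(1+u)$ give

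$$h_m(K)\ \uparrow\ \int_0^\infty\frac{(1+u)^{1/m-1}-(1+u)^{-1}}{u}\,du=\int_0^1\frac{z^{-1/m}-1}{1-z}\,dz=\sum_{j\ge1}\frac1{j(mj-1)}.$$

The sum decreases with $m$ and equals $2\log2$ at $m=2$. This proves point (iii).

### C.2 An encoder for decomposable models

Let $\mathcal H$ be decomposable, and let $p$ be $G$-symmetric with full support. Draw an orbit $O$ with probability $p(O)$. Let $P$ be an independent copy of $W$, placed on $O$ through a fixed bijection $G\to O$. Since $W$ has uniform mean, $\mathbb EP=p$. Moreover, $P$ is supported in one class.

Let $r\in\mathcal E$. As $p$ and $\tilde p$ have the same facet marginals, (F1) gives

$$F:=\frac r{\tilde p}=\prod_{j=1}^mF_j,\qquad F_j(a):=\frac{r(a_{e_j}|a_{e_j^-})}{p(a_{e_j}|a_{e_j^-})},\qquad\langle p,F_j\rangle=1.$$

Lemma 8(i), Jensen's inequality and Hölder's inequality then yield

$$\mathbb E\log\langle P,F\rangle=m\sum_Op(O)\log\langle p(\cdot|O),F^{1/m}\rangle\le m\log\langle p,F^{1/m}\rangle\le\sum_j\log\langle p,F_j\rangle=0.$$

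So $P$ is admissible. By Lemmas 6(ii) and 8(ii), $S(p)\ge h_m(K)$. Hence $s(\mathcal H,G)\ge h_m(K)$.

### C.3 The converse for decomposable models

Our examples are easiest to describe without full support. The next lemma shows that this suffices, for any $\mathcal H$.

**Lemma 9.** *Let $p_0$ be $G$-symmetric, possibly without full support. There is a $P$ admissible for $p_0$, almost surely supported in a single orbit contained in $\operatorname{supp}p_0$, such that $s(\mathcal H,G)\le\mathbb EH(P)$.*

*Proof.* Replace each $\mathcal A_i$ by $\mathcal A_i\times\mathbb Z_3$, where $G$ acts trivially on the new component, which we call the *tag*. Let $p_0':=p_0\otimes\mathcal U$, whose projection is $\tilde p_0\otimes\mathcal U$. We first approximate $p_0'$ by full-support symmetric distributions whose classes are exactly the orbits.

Let $\mathcal N$ be the space of $G$-invariant real functions on the enlarged alphabet whose facet marginals all vanish. Let $a,b$ lie in different orbits. For each $i$, choose a symbol $a_i'$ whose tag differs from those of $a_i$ and $b_i$. Set

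$$v:=\bigotimes_{i\in V}(\delta_{a_i}-\delta_{a_i'}),\qquad \bar v:=\sum_{g\in G}v(g\,\cdot).$$

Every facet omits a variable, so $\bar v\in\mathcal N$. Because of the tags, $v$ is non-zero at a point of $Ga\cup Gb$ only if that point is $a$. By freeness, $\bar v(a)=1$ and $\bar v(b)=0$.

Now put $p^\eta:=(1-\eta)p_0'+\eta\,\mathcal U$. For small $w\in\mathcal N$, the distribution $p^\eta+w$ is symmetric, has full support, and has the same projection as $p^\eta$. The function $\bar v$ shows that $a$ and $b$ share a class only when $w$ lies in a proper affine subspace of $\mathcal N$. Avoiding finitely many such subspaces and letting $\eta,w\to0$, we obtain the desired sequence $p_k\to p_0'$.

Choose fully preserving encoders for $p_k$ whose posteriors satisfy $\mathbb EH(P_k)\ge s(\mathcal H,G)-1/k$. By Lemma 6, each $P_k$ is admissible and supported in one orbit. The latter is a closed condition, so Lemma 7 gives a limit that is admissible for $p_0'$ and supported in one orbit.

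Let $P$ be the marginal of this limit on $\mathcal A$. It is admissible for $p_0$, and it has the same entropy because tags are constant on orbits. Finally, $\mathbb EP=p_0$ and the invariance of $p_0$ force its orbit to lie in $\operatorname{supp}p_0$. ∎

We next distribute secrets among the variables. Fix finitely many finite groups $B_j$ and non-empty sets $V_j\subseteq V$. Let $\mathcal A_i:=\prod_{j:\,i\in V_j}B_j$, an empty product being a singleton. Thus each $i\in V_j$ holds one *share* in $B_j$. The *secret* $y_j(a)$ is the product of these shares in increasing order of $i$.

For a distribution $\mu$ on $\prod_jB_j$, let $\mu^\uparrow(a)\propto\mu(y(a))$. The fibres of $y$ have equal size, so $y(A)$ has law $\mu$ under $\mu^\uparrow$. Write $J(e):=\{j:V_j\subseteq e\}$. Any function of $y_{J(e)}$ is then a function of $a_e$.

**Lemma 10.** *Suppose that $\tilde\mu$ is a product of non-negative functions of the $y_{J(e)}$, and that $\mu$ and $\tilde\mu$ have the same $J(e)$-marginal for every facet $e$. Then $\tilde\mu^\uparrow$ is the projection of $\mu^\uparrow$.*

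*Proof.* The product form gives $\tilde\mu^\uparrow\in\operatorname{cl}\mathcal E$. Given all the secrets, the shares of different secrets are independent, and any proper subset of the shares of one secret is uniform. So the $e$-marginal of $\mu^\uparrow$ depends only on the $J(e)$-marginal of $\mu$. Hence $\mu^\uparrow$ and $\tilde\mu^\uparrow$ have the same facet marginals. ∎

Take one secret per facet, with $V_j=e_j$ and $B_j=G$. No facet contains another, so $J(e_j)=\{j\}$. Let $\mu$ be uniform on the diagonal of $G^m$, and let $\tilde\mu$ be uniform on $G^m$. By Lemma 10, $p_0:=\mu^\uparrow$ has projection $\tilde\mu^\uparrow$.

Let $g\in G$ multiply the first share of every secret on the left. This action is coordinatewise and free, and sends each $y_j$ to $gy_j$. So $p_0$ is $G$-symmetric.

Let $P$ be given by Lemma 9, and let $Q$ be the law of $y_1$ under $P$. As $y_1$ is injective on each orbit, $H(Q)=H(P)$. Apply (4) to

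$$f=\frac{\log(1+u)}m\sum_{j=1}^m\mathbf 1\{y_j=g\}.\tag{7}$$

Under $P$ the secrets coincide, so $\langle P,e^f\rangle=1+uQ(g)$. Under $\tilde p_0$ they are independent and uniform, so

$$\langle\tilde p_0,e^f\rangle=\Big(1+\frac{(1+u)^{1/m}-1}{K}\Big)^m.$$

Thus $Q$ satisfies (6), and $s(\mathcal H,G)\le\mathbb EH(Q)\le h_m(K)$. Together with Appendix C.2, this proves point (i) of Theorem 3. ∎

### C.4 Non-decomposable models (point (ii) of Theorem 3)

**A cycle of secrets.** We claim that there are $d\ge3$ non-empty sets $V_1,\dots,V_d$, indexed cyclically, with two properties:

- each $V_j\cup V_{j+1}$ lies in a facet;
- each $J(e)$ is contained in some $\{j,j+1\}$.

If the graph in (F2) has a chordless cycle of length at least four, take its vertices as singletons. Otherwise, take a minimal clique contained in no facet. It has at least three elements, and we split it into three non-empty parts. By minimality, any two parts lie in a common facet, while no facet contains all three.

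**The distribution.** Let $q\ge3$ be prime, and let $B_1=\dots=B_d=\mathbb F_q^2$. Fix three distinct lines $L_0,L_1,L_2$ through the origin. Join $y$ and $y'$ by an edge of colour $c(y,y')=k$ when $y'-y\in L_k\setminus\{0\}$. Set $c=0$ on non-edges.

Any two of the lines are complementary. So a triangle has either one colour or three, and each edge lies in exactly $q-2$ one-coloured triangles and two three-coloured triangles.

Under $\tilde\mu$, let $(y_1,y_2,y_3)$ be a uniform ordered triangle. Under $\mu$, let it be a uniform three-coloured ordered triangle. Under both, let $y_3=\dots=y_d$. Each consecutive pair has the same law under $\mu$ and $\tilde\mu$, namely a uniform ordered edge or a repeated uniform point. Moreover, $\tilde\mu$ is proportional to a product of indicator functions of consecutive pairs.

Add a further secret $y_*\in G$, uniform and independent of the others under both laws, and held by a single variable of $V_2$. Let $G$ act by left multiplication on $y_*$ alone. Then $p_0:=\mu^\uparrow$ is $G$-symmetric, and Lemma 10 gives $\tilde p_0=\tilde\mu^\uparrow$.

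**The bound.** Let $P$ be given by Lemma 9, and let $Q$ be the law of $y_*$ under $P$, so that $H(Q)=H(P)$. Define

$$\chi:=c(y_1,y_2)-c(y_2,y_3),\qquad f_g:=\mathbf 1\{y_*=g\}\,\chi .$$

We have $f_g\in\mathcal F$, because one facet reads $(y_*,y_1,y_2)$ and another reads $(y_*,y_2,y_3)$. Under $\tilde p_0$, the event $\chi\ne0$ has probability $2/q$, so $\langle\tilde p_0,e^{\pm f_g}\rangle\le1+2e^2/q$.

On the orbit supporting $P$, on the other hand, $\chi$ is a non-zero integer constant. Since $2\cosh\chi-2\ge1$, we get

$$\langle P,e^{f_g}\rangle\langle P,e^{-f_g}\rangle=1+Q(g)(1-Q(g))(2\cosh\chi-2)\ \ge\ 1+Q(g)(1-Q(g)).$$

Add (4) for $f_g$ and for $-f_g$, and use $\log(1+x)\ge x/2$ on $[0,1]$. This gives $\mathbb E[Q(g)(1-Q(g))]\le8e^2/q$. As $-x\log x\le\sqrt{x(1-x)}$ on $[0,1]$, we conclude that

$$0\le s(\mathcal H,G)\le\mathbb EH(Q)\le K\sqrt{8e^2/q}.$$

Letting $q\to\infty$ ends the proof of Theorem 3. ∎

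### C.5 Proof of Theorem 4

(i). The projection of $p_\varepsilon$ is uniform, so the classes are the diagonal and its complement. Thus $H(\pi(A))\to0$, while $H(A)\to\log K$. Simultaneous translation makes $p_\varepsilon$ a $\mathbb Z_K$-symmetric distribution, so $S(p_\varepsilon)\ge h_m(K)$ by Appendix C.2.

Conversely, take any $\varepsilon_k\to0$ and any fully preserving encoders for $p_{\varepsilon_k}$. By Lemma 7, a subsequence of their posteriors converges to some $P$ admissible for $p_0$. This $P$ is supported on the diagonal, so it can be identified with a random $Q\in\Delta_{\mathbb Z_K}$. The functions (7), with $y_j=a_j$, show that $Q$ satisfies (6). Hence $\limsup_{\varepsilon\to0} S(p_\varepsilon)\le h_m(K)$.

(ii). Suppose that optimal encoders with at most $N$ outputs exist along a sequence $\varepsilon_k\to0$. The limit $Q$ above then takes at most $N$ values and has $\mathbb EH(Q)=h_m(K)$. By Lemma 8(iii), $Q(g)$ has the law of $W(g)$. But $W(g)$ has no atoms, since $\xi_g$ has a density and $W(g)$ is strictly increasing in $\xi_g$ given the other variables. This is a contradiction. ∎

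### C.6 Proof of Theorem 5

We use two published results.

- **Fractional Shearer inequality** (see Madiman and Tetali, 2010). If $(x_e)$ is a fractional edge cover, every distribution $r$ with facet marginals $r_e$ satisfies $H(r)\le\sum_ex_eH(r_e)$.
- **Strong functional representation lemma** (Li and El Gamal, 2018, Theorem 1). Given $(A,T)$, there is a variable $Z$ independent of $T$ such that $A$ is a function of $(T,Z)$ and, in bits, $H(A|Z)\le I+\log_2(1+I)+4$, where $I=I(A;T)$. Converting units gives $H(A|Z)\le I+\log(1+I)+4$ in nats as well.

**Lemma 11.** *For every $w\in\Delta_{\mathcal A}$, some $r\in\operatorname{cl}\mathcal E$ satisfies $r(a)\ge w(a)^\rho$ for all $a$.*

*Proof.* Take an optimal cover, omit the facets of weight zero, and let $r(a):=M^{-1}\prod_ew_e(a_e)^{x_e}$, where $M$ normalises. By the Gibbs and Shearer inequalities,

$$\log M=H(r)+\sum_ex_e\langle r_e,\log w_e\rangle\le H(r)-\sum_ex_eH(r_e)\le0.$$

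Since $w_e(a_e)\ge w(a)$, the claim follows. ∎

(i). Take $Z$ as above, and let $w_z$ be the law of $A$ given $Z=z$. By (3) and Lemma 11, the latent divergence is at most $-\mathbb E\log\langle P,w_z^\rho/p\rangle$ for each fixed $z$. Average over $z$, using the independence of $Z$ and $T$, and keep only the term $a=A$ in the inner product. This gives

$$D(\kappa\cdot p\,\|\,\kappa\cdot\mathcal E)\le-\mathbb E\log\frac{P(A)\,w_Z(A)^\rho}{p(A)}=\rho H(A|Z)-I.$$

The bound on $H(A|Z)$ yields the first claim. For the second, a feasible encoder either has $I\ge\lambda/(\rho-1)$, or satisfies

$$(\rho-1)I\ge\lambda-\rho\log\Big(1+\frac\lambda{\rho-1}\Big)-4\rho.$$

(ii). By linear programming duality, there are integers $N\ge1$ and $n_i\ge0$ with $\sum_{i\in e}n_i\le N$ for each facet and $\sum_in_i=\rho N$. Let $q\ge\rho N$ be prime. Draw a uniform polynomial of degree less than $N$ over $\mathbb F_q$. Let variable $i$ consist of its values at $n_i$ points, all $\rho N$ points being distinct.

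The resulting distribution $p_0$ has entropy $N\log q$. Each facet sees at most $N$ values, so its marginal is uniform. Hence the projection of $p_0$ is uniform, and its divergence from the model is $(\rho-1)N\log q$.

Let $p:=(1-\varepsilon)p_0+\varepsilon\,\mathcal U$. Its two classes are the support of $p_0$ and its complement. Choosing $q$ large and then $\varepsilon$ small gives the three stated inequalities.

Finally, consider the encoder that reveals $A$ with probability $\theta=\lambda/\Lambda$ and otherwise outputs an erasure symbol. It satisfies $D(\kappa\cdot p\|\kappa\cdot r)=\theta D(p\|r)$ for every $r\in\mathcal E$, so its latent divergence is $\lambda$. Its rate is $\theta H(A)\le\lambda/(\rho-1)+\delta$. ∎

### C.7 Relation to earlier work

The DIB, and its solution at $\lambda=\Lambda$ for a frozen reference, are due to Charvin et al. (2023, 2024). The support condition in Lemma 6 is theirs, and condition (4) is what the infimum in (1) adds. The programme continues in Charvin (2026). We have not consulted the full text of that thesis, and our comments refer to the arXiv text of the 2024 paper.

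In Theorem 1, the first-order inequality for convex families is classical (Li, 1999), as is the link between convex exponential families and partitions (Matúš and Ay, 2003). That model fitting need not commute with marginalisation is known from the theory of collapsibility (Asmussen and Edwards, 1983).

Lemma 8(i) belongs to the theory of generalised arcsine laws (Lamperti, 1958; Barlow et al., 1989; Pitman, 2018). The limit in Theorem 3(iii) is the known mean entropy of the Poisson–Dirichlet law with parameters $(1/m,0)$ (see Archer et al., 2014). The sharing construction is a standard scheme for general access structures (Ito et al., 1987), and Matúš (2009) linked secret sharing to maximal divergence from hierarchical models. Theorem 5 combines functional representation with the cover and duality argument of Atserias et al. (2013), and its examples are Reed–Solomon codes.

To our knowledge, the optimality of stable posteriors in this problem, the classification in Theorem 3 and the inequality in Theorem 5 are new.
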